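# Upper Bounds with Tightness Guarantees for MRE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) asks for the partial instantiation of $n$ target variables in a Bayesian network that has the largest Generalized Bayes Factor (GBF). Zhu and Yuan (2016) solve it by converting a bound on the belief update ratio into a bound on GBF. This conversion can lose an unbounded factor even when the ratio bound is exact. This paper gives two conversions that are never looser. Given an exact ratio bound, the first is within a factor $2n$ of the optimum in every network. The second is within a factor $1+\varepsilon$, provided no target value has prior probability above $1-\delta$ given the other targets. For targets of bounded cardinality it uses $n^{O(\delta^{-1}\log(1/\varepsilon))}$ probability queries, and for $\varepsilon\le\delta^2/4$ the order of this exponent is optimal among deterministic query algorithms. We then solve MRE exactly in polynomial time for independent targets whose priors are bounded away from zero and whose target blankets have bounded overlap, treewidth and numerical precision. We also prove the conjecture that the general MRE decision problem is $NP^{PP}$-complete.

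## 1. Introduction

A Bayesian network used for diagnosis should be able to say which of its target variables account for the observations. Most Relevant Explanation (Yuan, Lim, & Lu, 2011b) does so by ranking all partial instantiations of the targets by their Generalized Bayes Factor. The freedom to omit targets makes the explanations concise. It also makes the optimization difficult, because GBF does not factorize along the network.

The strongest exact methods we know of are the branch-and-bound algorithms of Zhu and Yuan (2016). Their main results, Theorems 4 and 8, bound the GBF of every extension of a search state $\mathbf v$ by

$$1+\frac{R-1}{1-p(\mathbf v|\mathbf e)},$$

where $R$ is a bound on the belief update ratio obtained from target blankets. Their merging and summation techniques reduce $R$. The denominator, however, causes a loss that no improvement of $R$ can repair. At the root of the search the bound is infinite whenever $R>1$.

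This paper bounds that loss. The key idea is that, when no target is almost determined by the others a priori, an optimal explanation with non-negligible posterior probability has a short description. We recover it by conditioning on a few targets and thresholding the posterior marginals of the rest. The results are as follows.

- In every network, a bound that uses a linear number of marginals is never looser than that of Zhu and Yuan. It is within a factor $2n$ of the optimum when $R$ is exact (Theorem 1).
- If no target value has conditional prior probability above $1-\delta$, the factor $2n$ can be replaced by $1+\varepsilon$ (Theorem 2). The exponent in the number of queries depends only on $\delta$ and $\varepsilon$. For $\varepsilon\le\delta^2/4$, no deterministic query algorithm improves its order (Theorem 5). Without a condition on the prior, no constant factor is achievable in polynomial time unless $P=NP$ (Theorem 6).
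- MRE is exactly solvable in polynomial time for independent targets with priors bounded away from zero, given blanket tables of bounded overlap, treewidth and precision (Theorem 4).
- The MRE decision problem is $NP^{PP}$-complete (Theorem 7), as conjectured by Yuan, Lim, and Littman (2011a).

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 derive the two bounds, and Section 5 gives the exact algorithm. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Background

This section recalls MRE, the target blanket bound, and the methods on which we build.

### 2.1 Most Relevant Explanation

Let $\mathbf M$ be a set of $n$ targets, each with between $2$ and $d$ values, and let $\mathbf e$ be evidence with $p(\mathbf e)>0$. A *literal* assigns a value to one target. We regard an instantiation as a set of literals, and call a nonempty one an *explanation*. Write

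$$P(\mathbf x)=p(\mathbf x),\qquad Q(\mathbf x)=p(\mathbf x|\mathbf e),\qquad r(\mathbf x)=Q(\mathbf x)/P(\mathbf x).$$

A *query* evaluates $P$ and $Q$ on one instantiation of some targets. The *belief update ratio* $r(\mathbf x)$ is the average, under $P(\cdot|\mathbf x)$, of $r(\mathbf m)$ over the completions $\mathbf m$ of $\mathbf x$ to all targets. With $\operatorname{odds}(s)=s/(1-s)$,

$$GBF(\mathbf x)=\frac{\operatorname{odds}(Q(\mathbf x))}{\operatorname{odds}(P(\mathbf x))}=1+\frac{r(\mathbf x)-1}{1-Q(\mathbf x)}\le\frac{r(\mathbf x)}{1-Q(\mathbf x)}.\tag{1}$$

The score is $\infty$ if $P(\mathbf x)<Q(\mathbf x)=1$, and we set it to $1$ if $P(\mathbf x)=1$. MRE asks for an explanation of maximum score. That maximum is at least $1$, so scores below $1$ need not be distinguished.

A *search state* consists of an instantiation $\mathbf v$ of the expanded targets $\mathbf V$, with $Q(\mathbf v)>0$, and a disjoint set $\mathbf U$ of unexpanded targets. Let $\mathcal D$ contain all instantiations $\mathbf x\supseteq\mathbf v$ of subsets of $\mathbf V\cup\mathbf U$ with $P(\mathbf x)>0$. Define

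$$G^*=\max\{1,\max_{\mathbf x\in\mathcal D}GBF(\mathbf x)\},\qquad R^*=\max\{1,\max_{\mathbf x\in\mathcal D}r(\mathbf x)\}.$$

Equation 1 gives $R^*\le G^*$. We call $\mathbf x\in\mathcal D$ *optimal* if $GBF(\mathbf x)=G^*$. The *root* state has $\mathbf v=\emptyset$ and $\mathbf U=\mathbf M$, and there $G^*$ is the MRE score.

### 2.2 The Target Blanket Bound

Define $h(\rho,s)=1+(\rho-1)/(1-s)$ for $\rho>1$, with value $\infty$ at $s=1$, and $h(\rho,s)=1$ for $\rho\le1$. The function $h$ is nondecreasing in both arguments, and

$$\max\{1,GBF(\mathbf x)\}=h(r(\mathbf x),Q(\mathbf x)),\qquad h(\rho,s)\le\frac{\rho}{1-s}\quad(\rho\ge1).\tag{2}$$

A *target blanket decomposition* (Zhu & Yuan, 2016) partitions the evidence into parts $\mathbf e_i$. Each part has a blanket $TB_i\subseteq\mathbf M$, and

$$p(\mathbf e|\mathbf m)=\prod_i L_i(\mathbf m),\qquad L_i(\mathbf m)=p(\mathbf e_i|\mathbf m_{TB_i}).\tag{3}$$

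By optimizing each factor separately, Zhu and Yuan obtain a number $R\ge R^*$. With values below $1$ raised to $1$, their Theorems 4 and 8 both have the form

$$G^*\le B_{ZY}:=h(R,Q(\mathbf v)).$$

Our bounds accept any $R\ge R^*$, so they can be combined with either theorem.

The *blanket graph* joins two targets if they share a blanket. Suppose that we are given the tables $L_i$ and a tree decomposition of this graph of width $w$, and that all full instantiations have positive prior probability. Then max-product variable elimination on Equation 3 finds an $\mathbf m$ that attains $R^*$ at the root, in time $d^{w+1}$ times a polynomial.

### 2.3 Existing Methods and Related Ideas

Yuan et al. (2011a) show that MRE is NP-hard and lies in $NP^{PP}$. They prove $NP^{PP}$-completeness when the size of the explanation is prescribed, and conjecture it for MRE itself. Their local search and sampling methods have no approximation guarantee, nor does the beam search of Zhu and Yuan (2015). For the related MAP problem, Park and Darwiche (2004) prove $NP^{PP}$-completeness, and de Campos (2011) gives an approximation scheme for bounded treewidth and cardinality.

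Several of our tools come from other areas. The first case of Lemma 1 shows that an optimal explanation is a strongly closed itemset in the sense of Boley, Horváth, and Wrobel (2009). It then builds a small fingerprint greedily, in the manner of Kleitman and Winston (1982). The second case conditions until a potential stops growing, as in correlation rounding (Barak, Raghavendra, & Steurer, 2011). Chen and Moitra (2019) and Gopalan, Levin, and Wieder (2020) study related problems on subcubes, with different objectives.

Section 5 uses the reduction of quasi-convex maximization to planar convex hulls (Nikolova, Kelner, Brand, & Mitzenmacher, 2006). The hulls are computed by parametric dynamic programming (Fernández-Baca & Slutzki, 1994; Pachter & Sturmfels, 2004).

## 3. An Upper Bound Based on Sorted Marginals

The bound $B_{ZY}$ can be arbitrarily loose even when it is finite and $R=R^*$. Let $A$ be an isolated target with $P(a)=1-\tau$. Let $Y$ be a uniform binary target whose values give the evidence likelihoods $3/4$ and $1/4$. For $\mathbf v=\{a\}$ and $\mathbf U=\{Y\}$ we have $R^*=3/2$ and $G^*\le3$, whereas $B_{ZY}=1+1/(2\tau)$.

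The loss comes from pairing the largest ratio with the largest posterior. We reduce it by bounding the ratio separately at each level of posterior probability.

For each target in $\mathbf U$, choose a literal $y$ that maximizes $Q(\mathbf v,y)$. List the chosen literals as $y_1,y_2,\dots$ so that $q_j=Q(\mathbf v,y_j)$ is nonincreasing, and put $q_0=Q(\mathbf v)$. For $0\le j\le|\mathbf U|$ let

$$\mathbf x_j=\mathbf v\cup\{y_1,\dots,y_j\},\qquad \rho_j=\min\{R,\ q_j/P(\mathbf x_j)\},$$

with $\rho_j=R$ if $P(\mathbf x_j)=0$. These numbers require $O(dn)$ queries.

**Theorem 1.** *For any Bayesian network, any search state and any $R\ge R^*$, the number*

$$B_{\rm sort}=\max\Big\{h\big(R,Q(\mathbf v)/2\big),\ \max_j h(\rho_j,q_j)\Big\}$$

*satisfies*

$$G^*\le B_{\rm sort}\le\min\big\{B_{ZY},\ 2n\max\{R,G^*\}\big\}.$$

*In particular, $B_{\rm sort}\le 2nG^*$ when $R=R^*$.*

*Proof.* Let $\mathbf x\in\mathcal D$. If $\mathbf x$ contains a literal on $\mathbf U$ that was not chosen, then $Q(\mathbf x)\le Q(\mathbf v)/2$. Otherwise let $j$ be the largest index with $y_j\in\mathbf x$, or $0$ if $\mathbf x=\mathbf v$. Then $Q(\mathbf x)\le q_j$ and $P(\mathbf x)\ge P(\mathbf x_j)$, so $r(\mathbf x)\le\rho_j$. In both cases Equation 2 gives $GBF(\mathbf x)\le B_{\rm sort}$. Monotonicity of $h$ gives $B_{\rm sort}\le B_{ZY}$.

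For the last inequality, the first term of $B_{\rm sort}$ is at most $2R$. Fix $j$ and put $t=1-q_j$. If $t\ge1/(2n)$, then $h(\rho_j,q_j)\le2nR$. Otherwise a union bound gives $1-Q(\mathbf x_j)\le nt<1/2$, so $\mathbf x_j\in\mathcal D$.

If $t=0$, then $Q(\mathbf x_j)=q_j$ and $h(\rho_j,q_j)\le h(r(\mathbf x_j),Q(\mathbf x_j))\le G^*$. If $0<t<1/(2n)$, then $\operatorname{odds}(q_j)\le1/t\le2n\operatorname{odds}(Q(\mathbf x_j))$. Hence

$$h(\rho_j,q_j)\le\max\Big\{1,\frac{\operatorname{odds}(q_j)}{\operatorname{odds}(P(\mathbf x_j))}\Big\}\le2nG^*.\qquad\square$$

## 4. An Improved Bound Based on Small Generators

Theorem 1 sorts the marginals once. We now sort them after conditioning on each small set of literals.

### 4.1 Generating Optimal Explanations

**Definition 1.** *For $0<\delta\le1/2$, the prior is* $\delta$-uncertain *if $P(y|\mathbf w)\le1-\delta$ for every literal $y$ and every instantiation $\mathbf w$ of other targets with $P(\mathbf w)>0$.*

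By averaging, it suffices to check instantiations of all the other targets. For independent targets the condition is $P(y)\le1-\delta$. It holds with $\delta=\beta^{c+1}$ if the tables of the targets and their ancestors have entries at least $\beta$, and each target has at most $c$ children among these nodes. It places no restriction on $p(\mathbf e|\mathbf m)$, so deterministic evidence is allowed.

**Definition 2.** *For $\mathbf z\in\mathcal D$ with $Q(\mathbf z)>0$, let $T(\mathbf z,\theta)$ be the set of literals $y$ on $\mathbf V\cup\mathbf U$ with $Q(y|\mathbf z)>\theta$. The list $\mathcal L_k$ consists of all members of $\mathcal D$ of the form*

$$T(\mathbf z,\theta)\setminus\mathbf s,\qquad |\mathbf z\setminus\mathbf v|\le k,\quad 0\le\theta<1,\quad \mathbf s\subseteq\mathbf z\setminus\mathbf v.$$

*We call $\mathbf z$ a* generator.

There are at most $(dn+1)^k$ generators. Each has at most $dn+1$ threshold sets and $2^k$ choices of $\mathbf s$. So for $k\ge1$ the list can be built and scored with $(dn)^{O(k)}$ queries and arithmetic operations. Its members may contain any number of literals.

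**Lemma 1.** *Let the prior be $\delta$-uncertain. If $G^*=\infty$, then $\mathcal L_0$ contains an optimal explanation. If $1<G^*<\infty$, then every optimal $\mathbf x$ belongs to $\mathcal L_k$ for*

$$k=\Big\lfloor\frac4\delta\ln\frac2{Q(\mathbf x)}\Big\rfloor.$$

*Proof.* If $G^*=\infty$, some $\mathbf x\in\mathcal D$ has $P(\mathbf x)<Q(\mathbf x)=1$. For $\theta$ close to $1$, the set $T(\mathbf v,\theta)$ consists of the literals on $\mathbf V\cup\mathbf U$ of posterior probability $1$. It contains $\mathbf x$ and has posterior probability $1$, so its score is infinite.

Now let $1<G^*<\infty$, let $\mathbf x$ be optimal, and put $q=Q(\mathbf x)$. Then $0<P(\mathbf x)<q<1$.

**Case 1: $q\ge1/2$.** Put $\tau=\delta q(1-q)$. We claim that every literal $y\notin\mathbf x$ on $\mathbf V\cup\mathbf U$ satisfies

$$c:=Q(\mathbf x,\neg y)\ge\tau.\tag{4}$$

This is clear if $c=q$. Otherwise $\mathbf x\cup\{y\}\in\mathcal D$, and Definition 1 gives $\operatorname{odds}(P(\mathbf x,y))\le(1-\delta)\operatorname{odds}(P(\mathbf x))$. Optimality of $\mathbf x$ then forces $\operatorname{odds}(q-c)\le(1-\delta)\operatorname{odds}(q)$. Clearing denominators,

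$$\delta q(1-q)\le c(1-q)+(1-\delta)qc\le c,$$

which proves the claim.

Start from $\mathbf z=\mathbf v$. While some $y\in\mathbf x$ has $Q(\mathbf z,\neg y)\ge\tau$, add it to $\mathbf z$. Each step lowers $Q(\mathbf z)$ by at least $\tau$, and $Q(\mathbf z)\ge q$ throughout. The number of steps is therefore at most

$$\frac{1-q}{\tau}\le\frac2\delta\le\frac4\delta\ln\frac2q.$$

At termination every $y\in\mathbf x$ has $Q(\mathbf z,\neg y)<\tau$. Every other literal has $Q(\mathbf z,\neg y)\ge\tau$, by Equation 4 and $\mathbf z\subseteq\mathbf x$. Thus $\mathbf x=T(\mathbf z,1-\tau/Q(\mathbf z))$.

**Case 2: $q<1/2$.** Here the generator may use literals outside $\mathbf x$. For $\mathbf z\in\mathcal D$ with $Q(\mathbf x\cup\mathbf z)>0$, define

$$\Psi(\mathbf z)=Q(\mathbf x|\mathbf z)\,r(\mathbf x\cup\mathbf z).$$

We always have $\Psi(\mathbf z)\le R^*$. Equation 1 gives $r(\mathbf x)\ge(1-q)G^*\ge R^*/2$, so $\Psi(\mathbf v)\ge qR^*/2$.

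Put $\eta=\delta/4$ and start from $\mathbf z=\mathbf v$. While adding some literal multiplies $\Psi$ by at least $1/(1-\eta)$, add it. Since $1/(1-\eta)\ge e^\eta$, there are at most $\eta^{-1}\ln(2/q)$ steps. We show that the final $\mathbf z$ satisfies

$$T(\mathbf z,1-\eta)=\mathbf x\cup\mathbf z.\tag{5}$$

Adding $y\in\mathbf x\setminus\mathbf z$ would multiply $\Psi$ by $1/Q(y|\mathbf z)$. Hence all literals of $\mathbf x\cup\mathbf z$ have $Q(y|\mathbf z)>1-\eta$. All literals conflicting with them have $Q(y|\mathbf z)<\eta<1-\eta$.

It remains to consider a target $Y\in\mathbf U$ not instantiated by $\mathbf x\cup\mathbf z$. For its values $y$, write

$$a_y=Q(y|\mathbf x,\mathbf z),\qquad b_y=Q(y|\mathbf z),\qquad c_y=P(y|\mathbf x,\mathbf z).$$

If $a_y>0$, then $b_y,c_y>0$, and adding $y$ would multiply the two factors of $\Psi$ by $a_y/b_y$ and $a_y/c_y$. The stopping rule gives $(1-\eta)a_y^2<b_yc_y$. Taking square roots and summing,

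$$\sqrt{1-\eta}<\sum_y\sqrt{b_yc_y}.\tag{6}$$

Suppose that $b_{y'}>1-\eta$ for some value $y'$. Write $b_{y'}=\cos^2\alpha$ and $c_{y'}=\cos^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then $\sin\alpha<\sqrt\eta$, and Definition 1 gives $\sin\beta\ge2\sqrt\eta$. So $\beta>\alpha$ and $\sin(\beta-\alpha)\ge\sin\beta-\sin\alpha>\sqrt\eta$. Applying the Cauchy–Schwarz inequality to the values other than $y'$,

$$\sum_y\sqrt{b_yc_y}\le\cos\alpha\cos\beta+\sin\alpha\sin\beta=\cos(\beta-\alpha)<\sqrt{1-\eta}.$$

This contradicts Equation 6. Equation 5 follows, and we take $\mathbf s=\mathbf z\setminus\mathbf x$. $\square$

### 4.2 Tightening the Upper Bound

Once $\mathcal L_k$ has been scored, only explanations with small posterior probability remain to be bounded.

**Theorem 2.** *Let the prior be $\delta$-uncertain, and let $0<\varepsilon\le1/2$. Put $\sigma=\varepsilon/(1+\varepsilon)$ and $k=\lfloor(4/\delta)\ln(2/\sigma)\rfloor$. For any search state and any $R\ge R^*$, the number*

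$$B_\varepsilon=\max\Big\{h\big(R,\min\{\sigma,Q(\mathbf v)\}\big),\ \max_{\mathbf x\in\mathcal L_k}GBF(\mathbf x)\Big\}$$

*satisfies*

$$G^*\le B_\varepsilon\le\min\big\{B_{ZY},\ \max\{(1+\varepsilon)R,\ G^*\}\big\}.$$

*In particular, $B_\varepsilon\le(1+\varepsilon)G^*$ when $R=R^*$. Given $R$, the bound is computed with $(dn)^{O(\delta^{-1}\log(1/\varepsilon))}$ queries and arithmetic operations.*

*Proof.* The inequality $G^*\le B_\varepsilon$ is trivial if $G^*=1$, and it follows from Lemma 1 if $G^*=\infty$. Otherwise take an optimal $\mathbf x$. If $Q(\mathbf x)\ge\sigma$, then $\mathbf x\in\mathcal L_k$ by Lemma 1. If not, then $Q(\mathbf x)\le\min\{\sigma,Q(\mathbf v)\}$, and the first term bounds its score.

The first term is at most $B_{ZY}$ by monotonicity, and at most $R/(1-\sigma)=(1+\varepsilon)R$ by Equation 2. The second term is at most $G^*\le B_{ZY}$. The cost is that of building and scoring $\mathcal L_k$. $\square$

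**Corollary 3.** *Let the prior be $\delta$-uncertain, and let $\mathbf m$ maximize $p(\mathbf e|\mathbf m)$ among full instantiations with $P(\mathbf m)>0$. At the root, with $k$ as in Theorem 2, the best explanation in $\mathcal L_k\cup\{\mathbf m\}$ has score at least $G^*/(1+\varepsilon)$. Thus, for fixed $\delta$, MRE has a polynomial-time approximation scheme on every class of such problems in which queries and $\mathbf m$ are computable in polynomial time.*

*Proof.* We have $GBF(\mathbf m)\ge r(\mathbf m)=R^*$. Apply Theorem 2 with $R=R^*$. The first term of $B_\varepsilon$ is at most $(1+\varepsilon)GBF(\mathbf m)$, and the second is attained in $\mathcal L_k$. $\square$

## 5. An Exact Algorithm for Independent Targets

From here on we work at the root. In many diagnostic models the targets are independent faults. We show that, in such models, an optimal explanation with small posterior probability omits only targets that have no effect on the likelihood in its context.

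### 5.1 Flat Explanations

For a target $Y$, let $\Gamma(Y)$ consist of $Y$ and its neighbors in the blanket graph. The product $\Lambda_Y=\prod_{i:Y\in TB_i}L_i$ depends only on $\Gamma(Y)$. We assume the following.

- **(A1)** The targets are independent under $P$, and every literal has $P(y)\ge\delta$.
- **(A2)** Each target lies in at most $\Delta$ blankets, where $\Delta\ge1$, and the blanket graph has treewidth at most $w$.
- **(A3)** Whenever changing the value of $Y$ alone changes $\Lambda_Y$, the smaller value is at most $1-\gamma$ times the larger, where $0<\gamma\le1$.

Assumption A1 implies that the prior is $\delta$-uncertain and that $d\le1/\delta$. By A2, $|\Gamma(Y)|\le K:=\Delta(w+1)$. If all entries of the tables $L_i$ are multiples of $1/D$, then A3 holds with $\gamma=D^{-\Delta}$. Zeros and ties are allowed.

**Definition 3.** *An instantiation $\mathbf x$ is* flat *if (i) every $L_i$ is positive on every completion of $\mathbf x$, and (ii) for each target $Y$ omitted by $\mathbf x$, changing $Y$ in a completion of $\mathbf x$ never changes $\Lambda_Y$.*

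Any two completions of $\mathbf x$ are connected by such single changes. So all completions of a flat $\mathbf x$ have the same positive likelihood.

**Lemma 2.** *Assume A1–A3 and $1<G^*<\infty$. Then every optimal $\mathbf x$ is flat or satisfies $Q(\mathbf x)\ge\gamma\delta^K$.*

*Proof.* If (i) fails, there is an instantiation of one blanket, consistent with $\mathbf x$, on which the likelihood is zero. If (ii) fails, there is an instantiation of some $\Gamma(Y)$, consistent with $\mathbf x$, at which $\Lambda_Y$ is at most $1-\gamma$ times its value after a change of $Y$.

In either case, every completion $\mathbf m$ that agrees with this instantiation has $r(\mathbf m)\le(1-\gamma)R^*$. Under $P(\cdot|\mathbf x)$ these completions have total probability at least $\delta^K$. Averaging and using Equation 1,

$$(1-Q(\mathbf x))R^*\le(1-Q(\mathbf x))G^*\le r(\mathbf x)\le(1-\gamma\delta^K)R^*.\qquad\square$$

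### 5.2 Searching the Flat Explanations

**Theorem 4.** *Assume A1–A3, and let the priors and the tables $L_i$ be given as rational numbers of total size $N$. Then a most relevant explanation can be found in time*

$$N^{O(\delta^{-1}(\log(1/\gamma)+K^2\log(1/\delta)))}.$$

*For fixed $\delta,\Delta,w$, this is polynomial when $\gamma$ is fixed, and quasi-polynomial when $\gamma\ge N^{-O(1)}$.*

*Proof.* A tree decomposition of width $w$ can be found in time $O(n^{w+2})$ (Arnborg, Corneil, & Proskurowski, 1987). By A1 and Equation 3, variable elimination then computes $p(\mathbf e)$ and answers each query in time $d^{w+1}N^{O(1)}$.

The algorithm scores three sets of candidates exactly and returns the best explanation among them:

1. all single literals;
2. the list $\mathcal L_k$ with $k=\lfloor(4/\delta)\ln(2/(\gamma\delta^K))\rfloor$;
3. one flat instantiation for each vertex of a polygon defined below.

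The first set suffices if $G^*=1$. By Lemmas 1 and 2, the second suffices if $G^*=\infty$, or if $G^*>1$ and some optimal explanation is not flat. So assume that $1<G^*<\infty$ and that a flat explanation is optimal.

*Reduction to a polygon.* The empty instantiation is not flat, since otherwise $G^*=1$. Hence every flat $\mathbf x$ has $P(\mathbf x)<1$, and $Q(\mathbf x)<1$ because $G^*$ is finite. Define

$$\pi(\mathbf x)=(\ln r(\mathbf x),\ln Q(\mathbf x)),\qquad f(\alpha,\beta)=e^\alpha+(G^*-1)e^\beta.$$

The function $f$ is convex, and Equation 1 gives

$$G^*-f(\pi(\mathbf x))=(1-Q(\mathbf x))\,(G^*-GBF(\mathbf x)).\tag{7}$$

So the flat maximizers of $f\circ\pi$ are exactly the optimal flat explanations.

Let $\hat{\mathbf x}$ complete $\mathbf x$ with the first value of each omitted target. For flat $\mathbf x$,

$$\pi(\mathbf x)=\Big(\sum_i\ln L_i(\hat{\mathbf x})-\ln p(\mathbf e)\Big)(1,1)+\sum_{y\in\mathbf x}(0,\ln P(y)).\tag{8}$$

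All values of $P$ and $Q$ are rationals of polynomial bit length. There is thus a polynomial $b=b(N)$ such that $G^*\le2^b$ and every nonzero value of Equation 7 is at least $2^{-b}$. Round the logarithms in Equation 8 to dyadic rationals of polynomial length, so that the total error in each coordinate is at most $2^{-2b-3}$. Call the resulting point $\tilde\pi(\mathbf x)$. Then

$$|f(\tilde\pi(\mathbf x))-f(\pi(\mathbf x))|\le2\cdot2^{-2b-3}G^*\le2^{-b-2},$$

so every flat maximizer of $f\circ\tilde\pi$ is optimal.

Our polygon is the convex hull of the points $\tilde\pi(\mathbf x)$ over flat $\mathbf x$. Its definition does not involve $G^*$. By convexity, $f$ attains its maximum over the polygon at a vertex, and any flat instantiation mapped to that vertex is optimal.

*Computing the polygon.* Encode an instantiation by giving each target one of its values or the symbol "omitted". Each condition in Definition 3, and each nonconstant term in Equation 8, involves only the targets in one set $\Gamma(Y)$.

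Replace every bag of the tree decomposition by the union of $\Gamma(Y)$ over its members. The bags containing a given target still form a subtree, since the original subtrees of adjacent targets intersect. The new bags have size at most $K^2$, and each $\Gamma(Y)$ lies in one of them. A tree decomposition can be made binary and of depth $O(\log n)$ while at most tripling the maximum bag size (Bodlaender, 1989). Do so, and assign each condition and term to one bag containing its targets.

For each node and each assignment to its bag, consider the extensions to the node's subtree that satisfy the conditions assigned there. Store the convex hull of the corresponding partial sums of $\tilde\pi$, with one witness per vertex. If a condition at the node fails, this hull is empty. Otherwise we take, for each child, the hull of the union of its polygons over compatible assignments. We then form the Minkowski sum over the children and translate it by the terms at the node. The hull of the union of the polygons at the top node is the required polygon.

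For convex polygons, both the hull of a union and the Minkowski sum have at most as many vertices as their arguments together. The maximum number of vertices therefore grows by a factor of at most $2(d+1)^{3K^2}$ per level, and stays within $N^{O(K^2\log d)}$. Adding the cost of $\mathcal L_k$ and using $d\le1/\delta$ gives the stated time. $\square$

## 6. Lower Bounds

We show that the cost, the hypothesis and the approximation error in Theorem 2 each reflect a real obstacle.

### 6.1 A Family of Hard Networks

Fix $0<\delta\le1/2$, a number $\rho\ge4$, and a distribution $\nu$ on $\{0,1\}^n$. An auxiliary root $H$ equals a special state $\top$ with probability $1/\rho$, and is otherwise a vector drawn from $\nu$. The evidence is a child of $H$ reporting that $H=\top$.

Each target $X_i=(A_i,C_i)$ is a child of $H$ with four values. The bit $A_i$ is $1$ if $H=\top$, and is $H_i$ otherwise. The bit $C_i$ is an independent coin that equals $1$ with probability $1-\delta$. The coins make the prior $\delta$-uncertain.

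For a nonempty $S\subseteq\{1,\dots,n\}$, let $\nu_S$ be the probability under $\nu$ that all coordinates in $S$ equal $1$. An explanation $\mathbf x$ on $S$ with $Q(\mathbf x)>0$ has $A_i=1$ throughout $S$. Hence

$$Q(\mathbf x)\le(1-\delta)^{|S|},\qquad r(\mathbf x)=\frac1{1/\rho+(1-1/\rho)\nu_S}\le\min\{\rho,1/\nu_S\}.\tag{9}$$

The first inequality is an equality if $\mathbf x$ sets all its coins to $1$. By Equation 1,

$$\nu_S\ge1/(\delta\rho)\quad\Longrightarrow\quad GBF(\mathbf x)\le\rho.\tag{10}$$

Let $g_j=h(\rho,(1-\delta)^j)$ for $j\ge1$. These numbers decrease with $j$ and exceed $\rho\ge4$. Direct subtraction gives

$$g_k-g_{k+1}=\frac{\delta(1-\delta)^k}{1-(1-\delta)^k}(g_{k+1}-1)\ge\tfrac34\delta(1-\delta)^k g_{k+1}.\tag{11}$$

### 6.2 The Number of Queries

**Theorem 5.** *Fix $0<\delta\le1/2$ and $0<\varepsilon\le\delta^2/4$, and let $k=\lfloor\ln(1/\varepsilon)/(4\delta)\rfloor$. Consider a deterministic algorithm that is given $R^*$ and accesses the network only through queries. Suppose it outputs a number in $[G^*,(1+\varepsilon)G^*]$ for every problem with $n$ four-valued targets and a $\delta$-uncertain prior. Then it makes at least $n^{k-o(1)}$ queries in the worst case.*

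*Proof.* We have $k\ge1$ and $(1-\delta)^k\ge e^{-2\delta k}\ge\sqrt\varepsilon$. Thus $\varepsilon\le\delta(1-\delta)^k/2$, and Equation 11 gives $g_k>(1+\varepsilon)g_{k+1}$.

Run the algorithm on the network with $\rho=2^k/\delta$ and uniform $\nu$. Equation 10 for $|S|\le k$, and Equation 9 for $|S|>k$, give $G^*\le g_{k+1}$. So the output is at most $(1+\varepsilon)g_{k+1}$.

Let $n$ be large, put $\ell=\lceil(\log_2n)^2\rceil$, and suppose that the run makes fewer than $\binom nk/\ell^k$ queries. Call a query *long* if it instantiates more than $\ell$ targets, and *short* otherwise. Some $k$-set $S$ is not contained in the target set of any short query. Add the full all-ones instantiation to the long queries.

Call an assignment $\mathbf a$ to the coordinates outside $S$ *exposed* if it agrees, outside $S$, with the $A$-bits of some long query. The fraction of exposed assignments is at most $(n^k+1)2^{k-\ell}=o(1)$. We use the standard device of hiding a parity. Define

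$$\nu'(\mathbf a_S,\mathbf a)=\begin{cases}2^{-n}&\text{if $\mathbf a$ is exposed,}\\ 2^{-n}\big(1-(-1)^{\text{number of zeros in }\mathbf a_S}\big)&\text{otherwise.}\end{cases}$$

Summing over any one coordinate of $S$ cancels the difference between $\nu'$ and $\nu$. Hence $\nu'$ is a distribution, and short queries have the same answers under $\nu'$ as under $\nu$. Long queries involve only exposed assignments, so their answers are unchanged too. So is $R^*$, which depends only on the mass of the all-ones vector. The algorithm therefore gives the same output on the network built from $\nu'$.

But $\nu'_S=o(1)$, so by Equation 9 that network has $G^*\ge g_k-o(1)>(1+\varepsilon)g_{k+1}$. This contradicts the guarantee. Finally, $\binom nk/\ell^k=n^{k-o(1)}$. $\square$

### 6.3 The Condition on the Prior

The next proof uses the classical link between short conjunctions and covering problems (Haussler, 1988).

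**Theorem 6.** *Unless $P=NP$, no polynomial-time algorithm approximates $G^*$ within any constant factor for arbitrary priors. This holds even for naive Bayes networks with a root of unbounded cardinality, in which queries take polynomial time and $R^*$ is given.*

*Proof.* Take a graph on $n\ge2$ vertices with domination number $\kappa$. Let $\nu$ choose a uniform vertex and output the vector whose zeros are exactly its closed neighborhood. Then $\nu_S$ is the fraction of vertices not dominated by $S$.

Put $\delta=1/n$ and $\rho=n^2$. The network has polynomial size, and $R^*=\rho$. By Equation 10, explanations on non-dominating sets score at most $\rho$. By Equation 9, the best score on a dominating set $S$ is $g_{|S|}$. Hence $G^*=g_\kappa$.

Since $\kappa/(2n)\le1-(1-1/n)^\kappa\le\kappa/n$, we have $G^*=\Theta(n^3/\kappa)$. Approximating set cover, and equivalently $\kappa$, within any constant factor is NP-hard (Raz & Safra, 1997). $\square$

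### 6.4 The Complexity of Exact MRE

**Theorem 7.** *Deciding whether some explanation has GBF greater than a given rational number is $NP^{PP}$-complete. This holds even if all variables are binary, the prior is $1/4$-uncertain, the target blankets are disjoint pairs, and $R^*$ is given.*

*Proof.* For membership, guess an explanation and compute its prior and posterior probabilities with a counting oracle (Yuan et al., 2011a).

For hardness, let $\varphi(\mathbf a,\mathbf b)$ be a Boolean formula, and let $\mu(\mathbf a)$ be the fraction of assignments $\mathbf b$ that satisfy it. Deciding whether $\max_{\mathbf a}\mu(\mathbf a)>1/2$ is the $NP^{PP}$-complete problem E-MAJSAT (Littman, Goldsmith, & Mundhenk, 1998). By padding, assume that $\mathbf a$ has $n-1\ge8$ bits.

As Park and Darwiche (2004) do for MAP, evaluate $\varphi$ by deterministic auxiliary gates on uniform roots. The roots $X_1,\dots,X_{n-1}$ for $\mathbf a$ are targets, and those for $\mathbf b$ are auxiliary. Add a target $X_n$ that equals $1$ with probability $3/4$ if the output gate is true, and with probability $1/2$ otherwise. Thus

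$$P(X_n=1|\mathbf a)=\tfrac12+\tfrac14\mu(\mathbf a).$$

For each $i\le n$, add a uniform root target $X_i'$ and an evidence node reporting that $X_i=X_i'$. There are now $2n$ targets, and the blankets are the pairs $\{X_i,X_i'\}$.

The prior probabilities of any two full instantiations differ by a factor of at most $3$, so the prior is $1/4$-uncertain. Moreover $p(\mathbf e)=2^{-n}$ and $R^*=2^n$, and the posterior of $(X_1,\dots,X_n)$ equals its prior.

Let $\mathbf x$ be an explanation that is not full. Suppose it leaves $u\ge1$ pairs incomplete and touches $j\ge1$ pairs. In each incomplete pair, the evidence prescribes the last missing value. The chain rule and Definition 1 therefore give $p(\mathbf e|\mathbf x)\le(3/4)^u$. Given the evidence, $\mathbf x$ fixes $j$ of the $X_i$, so $Q(\mathbf x)\le(3/4)^j$.

Since $u+j\ge n\ge9$, one of $u,j$ is at least $5$. As $(3/4)^5<1/4$, we have $(3/4)^u+(3/4)^j<1$. By Equation 1,

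$$GBF(\mathbf x)\le\frac{2^n(3/4)^u}{1-(3/4)^j}<2^n.$$

A full instantiation $\mathbf m$ consistent with the evidence scores $h(2^n,Q(\mathbf m))>2^n$. Hence

$$G^*=h\Big(2^n,\ 2^{1-n}\big(\tfrac12+\tfrac14\max_{\mathbf a}\mu(\mathbf a)\big)\Big).$$

This exceeds the rational number $h(2^n,\tfrac58\,2^{1-n})$ exactly when $\max_{\mathbf a}\mu(\mathbf a)>1/2$. $\square$

## 7. Discussions and Conclusions

A target blanket bound has two sources of error: the bound on the belief update ratio, and its conversion into a bound on GBF. We have reduced the second from an unbounded factor to $2n$ in every network, and to $1+\varepsilon$ under a $\delta$-uncertain prior. For fixed $\delta$, approximating MRE therefore requires only ordinary inference and one likelihood maximization. Under A1–A3 with fixed parameters, the same generators give an exact polynomial-time algorithm.

These are worst-case results, and we have not tested them on benchmark networks. The tightness guarantees depend on the quality of $R$, and $R^*$ can be hard to compute. The exponents in Theorems 2 and 4 grow with $1/\delta$, so they are large when faults are rare. Theorem 1 is the inexpensive option in that setting. Theorem 5 concerns deterministic query algorithms and leaves room for methods that exploit the network structure. We do not know whether the factor $2n$ in Theorem 1 can be reduced to $n^{1-\Omega(1)}$ with polynomially many queries.

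## References

Arnborg, S., Corneil, D. G., & Proskurowski, A. (1987). Complexity of finding embeddings in a k-tree. *SIAM Journal on Algebraic and Discrete Methods*, *8*, 277–284.

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS-11*.

Bodlaender, H. L. (1989). NC-algorithms for graphs with small treewidth. In *Proceedings of WG-88*, LNCS 344.

Boley, M., Horváth, T., & Wrobel, S. (2009). Efficient discovery of interesting patterns based on strong closedness. *Statistical Analysis and Data Mining*, *2*, 346–360.

Chen, S., & Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *Proceedings of STOC-19*. arXiv:1803.06521.

de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI-11*.

Fernández-Baca, D., & Slutzki, G. (1994). Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, *16*, 408–430.

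Gopalan, P., Levin, R., & Wieder, U. (2020). Finding skewed subcubes under a distribution. In *Proceedings of ITCS-20*. arXiv:1911.07378.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, *36*, 177–221.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, *41*, 167–172.

Littman, M. L., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research*, *9*, 1–36.

Nikolova, E., Kelner, J. A., Brand, M., & Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. In *Proceedings of ESA-06*.

Pachter, L., & Sturmfels, B. (2004). Parametric inference for biological sequence analysis. *Proceedings of the National Academy of Sciences*, *101*, 16138–16143.

Park, J. D., & Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, *21*, 101–133.

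Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proceedings of STOC-97*.

Yuan, C., Lim, H., & Littman, M. L. (2011a). Most relevant explanation: Computational complexity and approximation methods. *Annals of Mathematics and Artificial Intelligence*, *61*, 159–183.

Yuan, C., Lim, H., & Lu, T.-C. (2011b). Most relevant explanation in Bayesian networks. *Journal of Artificial Intelligence Research*, *42*, 309–352.

Zhu, X., & Yuan, C. (2015). Hierarchical beam search for solving most relevant explanation in Bayesian networks. In *Proceedings of FLAIRS-15*.

Zhu, X., & Yuan, C. (2016). Exact algorithms for MRE inference. *Journal of Artificial Intelligence Research*, *55*, 653–683.
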